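# SHARP RATES FOR POSTERIOR MODES UNDER DISCRETE PRIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

> Let $X_\sigma\sim N(\theta,\sigma^2)$, and estimate $\theta$ by the posterior mode under a proper discrete prior that stays fixed as $\sigma\to0$. How accurate can the estimate be made? Put $s=\log(1/\sigma)$. For positive nondecreasing $K$, some prior eventually keeps the mode within $K(s)$ standard errors of every possible observation if and only if $K$ passes Kolmogorov's integral test. When accuracy is wanted only almost everywhere in $[-1,1]$, the answer depends on the description length of the associated two-part code. The least possible length, $s+(1+o(1))\log s$, rules out an error of order $\sigma$. Staying within a fixed number $K$ of standard errors raises the coefficient of $\log s$ by an amount asymptotic to $\sqrt e\,Ke^{-K^2/2}$ as $K\to\infty$. At almost every $\theta$ in $[-1,1]$, the upper envelope of the mean squared error is $2\sigma^2\log\log(1/\sigma)$ for the two proper binary fraction priors proposed by Hartigan, and $2\sigma^2\log\log\log(1/\sigma)$ for the Kolmogorov complexity prior on the rationals.

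*Key words and phrases.* Posterior mode, two-part code, Kraft inequality, Kolmogorov's test, iterated logarithm.

## 1. Introduction.

Let $X_\sigma\sim N(\theta,\sigma^2)$, with $\theta$ real, and write $s=\log(1/\sigma)$ throughout. A *discrete prior* is a probability function $p$ on a countable set of real numbers, its atoms. It is always proper and does not depend on $\sigma$. The *description length* of an observation $x$ is

$$\ell_\sigma(x)=\min_a\Big[-\log p(a)+\frac{(x-a)^2}{2\sigma^2}\Big].$$

A minimizing atom is a posterior *mode* at $(x,\sigma)$. Let $\hat\theta_\sigma(x)$ be a mode, with ties broken in any way. This is the penalized likelihood, or two-part minimum description length, estimate. We measure its accuracy by

$$D_\sigma(x)=|\hat\theta_\sigma(x)-x|/\sigma,\qquad R_\sigma(\theta)=\mathbb E_\theta[\hat\theta_\sigma(X_\sigma)-\theta]^2/\sigma^2 .$$

(For the mean of $n$ observations of unit variance, $s=\frac12\log n$, so that $\log s\sim\log\log n$ and $\log\log s\sim\log\log\log n$.)

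Is there a discrete prior whose mode stays within a bounded number of standard errors of the observation, and what does this cost in description length?

There is no difficulty if the prior may change with $\sigma$: one takes a grid with spacing of order $\sigma$ [Rissanen (1983) and Wallace and Freeman (1987)]. Hartigan (1996) proposed that a single *binary fraction* prior could replace all these grids. This prior has $p(k/2^n)=2^{-n}q(n)$ for odd $k$ with $|k|<2^n$, where $q$ is a distribution on the positive integers. Under mild conditions on $q$, his Theorem 4 gives $D_\sigma=O(\sqrt s)$ on $[-1,1]$, and his Theorem 5 gives an error $O_p(\sigma)$ when $\theta=0$. He anticipated a similar bound at other true values. We determine how far these two theorems can be improved by any choice of discrete prior.

The uniform bound can be improved from order $\sqrt s$ to $\sqrt{(2+o(1))\log s}$, and no further. More exactly, a positive nondecreasing bound $K(s)$ is attainable if and only if $\int^\infty\lambda(K(s))\,ds<\infty$, where

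$$\lambda(K)=\sqrt e\,K e^{-K^2/2}.$$

The main results concern accuracy at Lebesgue almost every point of $[-1,1]$. Kraft's inequality does not allow $\ell_\sigma\le s+c\log s$ for all small $\sigma$, on a set of positive measure, unless $c\ge1$. Let $c(K)$ be the infimum of those $c$ for which some discrete prior has, at almost every $x\in[-1,1]$ and for all sufficiently small $\sigma$ depending on $x$,

$$D_\sigma(x)\le K\quad\text{and}\quad \ell_\sigma(x)\le s+c\log s .$$

A lower bound and a matching construction will show that

$$c(K)-1\sim\sqrt e\,Ke^{-K^2/2}\qquad\text{as }K\to\infty .$$

It will follow that one discrete prior can have error $O_p(\sigma)$ at almost every $\theta$ in $[-1,1]$, but that a prior with the best description length, $s+(1+o(1))\log s$, has this property at almost none. If the length allowed is $s+\log s+(\log s)^\beta$, with $0<\beta<1$, the best almost everywhere envelope for $R_\sigma$ is $2(1-\beta)\log\log s$.

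We also find the exact almost everywhere envelopes for two familiar kinds of prior. For binary fraction priors with $q(n+1)/q(n)\to1$ the envelope is $2\log s$, so the bound Hartigan anticipated fails at almost every true value. For the Kolmogorov complexity prior on the rationals it is $2\log\log s$.

The general theory of Barron and Cover (1991) bounds the error of such estimates by the index of resolvability, here $\sigma^2\ell_\sigma(\theta)$, which loses a factor of order $s$. Zhang (2006) removes the factor by a localized bound, with a grid chosen for the sample size. Poland and Hutter (2006) treat a fixed prior for Bernoulli trials when the true value is an atom. They use a geometric cluster of atoms to make the cumulative loss large; we use such clusters to keep the mode near the observation.

The iterated logarithm is a known price of identifying a parameter or model exactly [Robbins (1970), Cover (1973), Hannan and Quinn (1979) and van der Pas and Grünwald (2018)], and the lower bounds of Section 2 are versions of that argument. They produce bad parameter values close to atoms, and these values may form a null set. The almost everywhere bound of Section 3 needs a different method. We know of no earlier form of it, or of the construction that matches it.

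## 2. Uniform accuracy equivalent to Kolmogorov's test.

Two elementary facts will be used often. If $x=a+z\sigma$ and $b=a+u\sigma$, the posterior odds of $b$ against $a$ are

$$\frac{p(b)}{p(a)}\exp\big(zu-\tfrac12u^2\big).\tag{1}$$

Also, $\hat\theta_\sigma(x)$ is nondecreasing in $x$, as one sees by adding the inequalities that define the modes at two points.

**THEOREM 1.** *Let $K(s)$ be positive and nondecreasing. If $\int^\infty\lambda(K(s))\,ds<\infty$, there is a discrete prior with $\sup_{x\in\mathbb R}D_\sigma(x)\le K(s)$ for all small $\sigma$. If the integral diverges, then for every discrete prior and every open interval $I$, $\sup_{x\in I}D_\sigma(x)>K(s)$ for arbitrarily small values of $\sigma$.*

**PROOF.** We begin with a construction valid for any nondecreasing $K\ge2$ on a half-line $[s_0,\infty)$. For $j\ge0$ define

$$K_j=K(s_j),\qquad s_{j+1}=s_j+2/K_j,\qquad g_j=K_j\exp(-s_j-1/K_j),$$

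$$\rho_j=K_j(e^{1/K_j}-1),\qquad w_j=\exp\big[\tfrac12(\rho_j^2-K_j^2)\big]<1 .$$

The $s_j$ increase to infinity by nonincreasing steps of length at most 1. If $s_j\le s\le s_{j+1}$, then $u=g_j/\sigma$ satisfies $|u-K_j|\le\rho_j$. Hence, for $z>K(s)$,

$$zu-\tfrac12u^2>\tfrac12\big[K_j^2-(u-K_j)^2\big]\ge\log(1/w_j).$$

By (1) and symmetry, for $s_j\le s\le s_{j+1}$,

$$\text{a mode $a$ at $(x,\sigma)$ with }p(a\pm g_j)\ge w_jp(a)\text{ has }|x-a|\le K(s)\sigma.\tag{2}$$

Since $\rho_j=1+O(1/K_j)$, we have $2w_j=[1+O(1/K_j)]\,\lambda(K_j)\,(2/K_j)$. Now $\lambda$ decreases on $[1,\infty)$ and $2/K_j\le s_j-s_{j-1}$, so for $j\ge1$,

$$2w_j\le[1+O(1/K_j)]\int_{s_{j-1}}^{s_j}\lambda(K(s))\,ds.\tag{3}$$

Suppose that the integral converges. Then $K(s)\to\infty$, so the construction applies, and $\sum w_j<\infty$. Take independent integer variables $\xi_j$ with $\mathbb P\{\xi_j=k\}\propto w_j^{|k|}$. With probability 1 only finitely many are nonzero, so $\sum_{j\ge1}\xi_jg_j$ has a discrete distribution $p$. Adding 1 to $\xi_j$, or subtracting 1, is a one-to-one map of sequences that multiplies their probabilities by at least $w_j$. Thus $p(a\pm g_j)\ge w_jp(a)$ for every $a$ and $j\ge1$, and (2) gives the first assertion.

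For the converse, let $a$ be an atom of any discrete prior and let $W$ be a standard Brownian motion. The nonnegative martingale

$$\sum_{b\ne a}p(b)\exp\big[(b-a)W(t)-\tfrac12(b-a)^2t\big]$$

converges almost surely. Every term tends to 0, so by Fatou's lemma the mean of the limit is at most the prior probability outside any chosen finite set. The limit is therefore 0. By (1), with probability 1,

$$a\text{ is the only mode at }x=a+W(t)/t,\ \ \sigma=t^{-1/2},\text{ for all large }t.\tag{4}$$

Now suppose that the integral diverges and that $D_\sigma\le K(s)$ on $I$ for all small $\sigma$. Divergence implies $K(s)\le s$ for arbitrarily large $s$, so $I$ contains an atom. Then (4) gives $|W(t)|\le\sqrt t\,K(\frac12\log t)$ for all large $t$, almost surely.

Kolmogorov's test [see Itô and McKean (1965)] states that if $f$ is positive and nondecreasing and $\int^\infty f(t)e^{-f(t)^2/2}\,dt/t=\infty$, then almost surely $W(t)>\sqrt t f(t)$ for arbitrarily large $t$. Taking $f(t)=K(\frac12\log t)$ gives a contradiction. □

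**THEOREM 2.** *Some discrete prior has $\sup_\theta R_\sigma(\theta)\le(2+o(1))\log s$. Every discrete prior has $\limsup_{\sigma\to0}R_\sigma(\theta)/\log s\ge2$ for all $\theta$ in a dense $G_\delta$ set.*

**PROOF.** For the first assertion, use Theorem 1 with $K(s)^2=2\log s+4\log\log s$, and note that $R_\sigma^{1/2}\le K(s)+1$.

For the second, let $G_m$ be the set of $\theta$ with $R_\sigma(\theta)>(2-1/m)\log s$ for some $s>m$. It is open, since $R_\sigma$ is lower semicontinuous by Fatou's lemma. By Baire's theorem it suffices to show that $G_m$ meets every open interval $I$. This is clear if $I$ has no atoms.

If $a\in I$ is an atom, (4) and the law of the iterated logarithm give a sequence $\sigma\to0$, and numbers $z\sim\sqrt{2\log s}$, such that $\hat\theta_\sigma(a+z\sigma)=a$. Put $\theta=a+(z-\sqrt z)\sigma$, which is eventually in $I$. By monotonicity, $\hat\theta_\sigma(X_\sigma)\le a$ with probability at least $\Phi(\sqrt z)$, where $\Phi$ is the standard normal distribution function. Thus $R_\sigma(\theta)\ge\Phi(\sqrt z)(z-\sqrt z)^2\sim2\log s$. □

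## 3. A lower bound on description length.

Write $|E|$ for Lebesgue measure. Suppose that $\ell_\sigma(x)\le s+h$ for all $x\in E$ and all $N\le s\le2N$. A single atom $a$ achieves this bound on a set of pairs $(x,s)$ of area

$$e^hp(a)\int_0^\infty2\sqrt{2v}\,e^{-v}\,dv=\sqrt{2\pi}\,e^hp(a).$$

Summing over atoms gives $|E|\le\sqrt{2\pi}\,e^h/N$. This is the form that Kraft's inequality takes here, and it accounts for the term $\log s$ in the description length. When the mode is also accurate, the coefficient of $h$ drops below 1.

**THEOREM 3.** *For each $0<\delta<1$ there is a $K_0$ with the following property. Take any discrete prior, any $N\ge K\ge K_0$ and any real $h$. Let $E$ be the set of $x\in[-1,1]$ such that, for every $s\in[N,2N]$, $\ell_\sigma(x)\le s+h$ and some mode at $(x,\sigma)$ lies within $K\sigma$ of $x$. Then*

$$|E|\le\frac{\exp(K^2+\gamma h)}{N},\qquad\text{where }\gamma=1-(1-\delta)\lambda(K).$$

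**PROOF.** Write $\lambda=\lambda(K)$. In this proof $o(\cdot)$ refers to $K\to\infty$ with $\delta$ fixed, and is uniform in everything else. For each $\sigma$, only finitely many atoms are modes for some $x\in[-1,1]$, so $E$ is closed. We may suppose it nonempty.

Let $m=\lfloor N/K\rfloor$, and let $r_n=e^{-N-nK}$ for $0\le n\le m$. An *$n$-packing* is a set of atoms, at least $r_n$ apart, each at distance at most $r_n$ from $E$. Its *weight* is the sum of $p(a)^\gamma r_n^{1-\gamma}$ over its members. Let $V_n$ be the supremum of the weights of $n$-packings. A packing has at most $5/r_n$ members, and $p(a)^\gamma r_n^{1-\gamma}\le p(a)+r_n$, so $V_n\le6$.

We bound $V_n$ below in terms of $|E|$. We then show that, apart from summable losses, $V_n$ grows geometrically.

*Step 1.* Let $n<m$ and take $\sigma=r_n/K$, for which $s\in[N,2N]$. Each $x\in E$ lies within $r_n$ of an atom with $p(a)\ge r_ne^{-h}/K$. Among the atoms so obtained, take a maximal set whose members are at least $r_n$ apart. It is an $n$-packing, and each point of $E$ is within $2r_n$ of it, so it has at least $|E|/(4r_n)$ members. Hence

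$$V_n\ge|E|e^{-\gamma h}/(4K).\tag{5}$$

*Step 2.* For $n<m$, call an atom $a$ *$n$-interior* if every point of $[a-r_n,a+r_n]$ is at distance at most $r_{n+1}$ from $E$. We claim that for such an atom there is a set $B(a)$ of atoms in $[a-r_n/3,a+r_n/3]$, at least $r_{n+1}$ apart, with

$$\sum_{b\in B(a)}p(b)^\gamma\ge\big[1+(1-o(1))K\lambda\big]\,p(a)^\gamma.\tag{6}$$

Put $\eta=K^{-2}$ and $z_0=K+2\eta$, and consider

$$2K^2r_{n+1}\le\sigma\le r_n/(9K).\tag{7}$$

The corresponding values of $s$ form a subinterval of $[N,2N]$ of length $K-\log(18K^3)=(1-o(1))K$.

For each such $\sigma$ we have $r_{n+1}\le\eta\sigma/2$, so $E$ contains a point $a+z\sigma$ with $K+\eta\le z\le z_0$. This point has a mode $b=a+u\sigma$ with $\eta\le u\le2K+2\eta$. In particular, $2r_{n+1}\le b-a\le r_n/3$. By (1),

$$p(b)\ge p(a)\exp\big(\tfrac12u^2-z_0u\big)=p(a)\exp\big(\tfrac12[(u-z_0)^2-z_0^2]\big).$$

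From all the atoms $b$ obtained in this way, retain the most probable, discard those at distance less than $r_{n+1}$ from it, and repeat with the rest. This yields a finite set $B_+$.

Replacing a discarded atom by the retained atom that removed it does not decrease $p(b)$, and changes $u$ by at most $\eta/2$. It therefore changes $\frac12(u-z_0)^2$ by at most $1/K$. Also $\frac12z_0^2\le\frac12K^2+3/K$. So each $\sigma$ in (7) is *served* by some $b\in B_+$, in the sense that $u=(b-a)/\sigma$ satisfies

$$\eta/2\le u\le3K,\qquad p(b)\ge p(a)\exp\big(\tfrac12[(u-z_0)^2-K^2]-4/K\big).$$

Each $b\in B_+$ serves some $\sigma$, so we may define $\rho=\rho(b)\ge0$ by

$$p(b)=p(a)\exp\big(\tfrac12[\rho^2-K^2]-4/K\big).$$

Then $|u-z_0|\le\rho$ whenever $b$ serves $\sigma$. Since $s=\log u-\log(b-a)$, the values of $s$ served by $b$ lie in an interval of length at most $\log(6K^3)$. If $\rho\le\sqrt K$, they also lie in an interval of length

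$$\log\frac{z_0+\rho}{z_0-\rho}\le(1+o(1))\frac{2\rho}{K}.$$

Use the first bound when $\rho>\sqrt K$. Otherwise use the second, together with $\rho\le e^{(\rho^2-1)/2}$. In both cases the length is at most

$$(1+o(1))\frac2K\,e^{(\rho^2-1)/2}=(1+o(1))\frac{2p(b)}{\lambda\,p(a)}.$$

These intervals cover an interval of length $(1-o(1))K$, so

$$\sum_{b\in B_+}p(b)\ge(1-o(1))\tfrac12K\lambda\,p(a).$$

Construct $B_-$ in the same way to the left of $a$, and let $B(a)=B_-\cup\{a\}\cup B_+$. Nonnegative numbers $t_b$ satisfy $\sum t_b^\gamma\ge\min(1,\sum t_b)$. Apply this to $t_b=p(b)/p(a)$ for $b\in B_-\cup B_+$. Since $K\lambda\to0$, (6) follows.

*Step 3.* For each $n<m$ choose an $n$-packing $A_n$ of weight at least $V_n-r_n$. Let $k_n$ be $r_n$ plus the weight of its members that are not $n$-interior. The sets $B(a)$ belonging to its $n$-interior members are at least $r_n/3$ apart, and their union is an $(n+1)$-packing. Put $\alpha=\frac12\delta K\lambda$. For large $K$ we have $\alpha\le1$ and

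$$(r_{n+1}/r_n)^{1-\gamma}\big[1+(1-o(1))K\lambda\big]=e^{-(1-\delta)K\lambda}\big[1+(1-o(1))K\lambda\big]\ge1+\alpha .$$

Thus (6) gives $V_{n+1}\ge(1+\alpha)(V_n-k_n)$, and so

$$\alpha V_n\le V_{n+1}-V_n+2k_n.\tag{8}$$

We bound $\sum k_n$ by charging the losses to the gaps of $E$, as in the classical estimate for the Marcinkiewicz integral [Stein (1970), Chapter I]. If $a\in A_n$ is not $n$-interior, some $y$ with $|y-a|\le r_n$ has

$$r_{n+1}<\operatorname{dist}(y,E)\le2r_n .$$

The component $J$ of $\mathbb R\setminus E$ containing $y$ has length greater than $2r_{n+1}$, and has an endpoint within $3r_n$ of $a$.

At most seven members of $A_n$ lie within $3r_n$ of a given endpoint. For bounded $J$, the sum of the $r_n$ with $2r_{n+1}<|J|$ is at most $e^K|J|$. The bounded components have total length at most 2, the unbounded components have two endpoints in all, and $\sum r_n\le1$. Hence

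$$\sum_{n<m}r_n\,\#\{a\in A_n:\ a\text{ is not $n$-interior}\}\le28e^K+14 .$$

A member of $A_n$ with $p(a)\le r_n$ has weight at most $r_n$. For any fixed atom $a$, the sum of $p(a)^\gamma r_n^{1-\gamma}$ over those $n$ with $r_n<p(a)$ is at most $p(a)/(1-e^{-K(1-\gamma)})$. Since $\sum p(a)=1$,

$$\sum_{n<m}k_n\le28e^K+15+\big(1-e^{-(1-\delta)K\lambda}\big)^{-1}=o(1/\lambda).$$

Sum (8) over $n<m$, using (5), $V_m\le6$ and $m\ge N/(2K)$. For large $K$ this gives

$$\frac{\delta\lambda N}{16K}\,|E|e^{-\gamma h}\le\frac1\lambda .$$

Finally, $16K/(\delta\lambda^2)\le e^{K^2}$ for large $K$. □

Call a function $K(s)\ge2$, defined for large $s$, *regular* if both $K(s)$ and

$$\psi(s)=\lambda(K(s))\log s$$

are nondecreasing, and $\psi(s)/\log\log s\to\infty$. Every constant $K\ge2$ is regular. So is the solution of $\psi(s)=C(\log s)^\beta$, for $C>0$ and $0<\beta<1$; it satisfies $K(s)^2\sim2(1-\beta)\log\log s$.

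**THEOREM 4.** *For each $0<\delta<1$ there is a $K_0$ such that, for every regular $K(s)\ge K_0$ and every discrete prior, the points $x\in[-1,1]$ at which*

$$D_\sigma(x)\le K(s)\quad\text{and}\quad\ell_\sigma(x)\le s+\log s+(1-\delta)\psi(s)\qquad\text{for all small }\sigma$$

*form a null set.*

**PROOF.** Since $\lambda(K(s))\ge1/\log s$ eventually, $K(s)^2=O(\log\log s)=o(\psi(s))$. For large integers $N$, apply Theorem 3 with $\delta/2$ in place of $\delta$, with $K=K(2N)$, and with

$$h=\log2N+(1-\delta)\psi(2N)=[1+(1-\delta)\lambda(K)]\log2N .$$

Then $\gamma h\le\log2N-\frac12\delta\psi(2N)$. The resulting set $E_N$ has

$$|E_N|\le2\exp\big[K(2N)^2-\tfrac12\delta\psi(2N)\big]\to0 .$$

Every point described in the theorem belongs to $E_N$ for all large $N$, and $\liminf E_N$ is null. □

## 4. A discrete prior attaining the bound.

The prior of Theorem 1 gives each atom neighbours at all the distances $g_j$. For bounded $K$ their total probability would be infinite. We now supply neighbours over a limited range of scales, just long enough that almost every $\theta$ escapes the resulting failures.

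**THEOREM 5.** *For each $0<\delta<1$ there is a $K_0$ such that, for every regular $K(s)\ge K_0$, some discrete prior has the following two properties.*

(i) *For all small $\sigma$, $\ \sup_{|x|\le2}\ell_\sigma(x)\le s+\log s+(1+\delta)\psi(s)$.*

(ii) *For almost every $\theta\in[-1,1]$ and all sufficiently small $\sigma$, depending on $\theta$, $\ D_\sigma(x)\le K(s)$ whenever $|x-\theta|\le\sigma\log s$.*

**PROOF.** Let $\varepsilon=\delta/20$, and take $s_j,g_j,w_j$ from the proof of Theorem 1. Choose $K_0$ so large that $(1+7\varepsilon)\lambda(K_0)\le1$ and, for all $j\ge1$,

$$\log\frac{1+w_j}{1-w_j}\le(1+\varepsilon)\int_{s_{j-1}}^{s_j}\lambda(K(s))\,ds,\qquad\log\frac{1+w_j^\varepsilon}{1-w_j^\varepsilon}\le\varepsilon(s_j-s_{j-1}).\tag{9}$$

The first inequality follows from (3). The second holds because $w_j^\varepsilon=O(e^{-\varepsilon K_j^2/2})$, while $s_j-s_{j-1}\ge2/K_j$.

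Put

$$h(s)=\log s+(1+7\varepsilon)\psi(s),\qquad M_n=(1+4\varepsilon)\log n .$$

The integer $n$ will range over $n\ge n_0$, where $n_0$ is large enough for the estimates below. Let $J_n$ be the finite set of $j$ for which $[s_j,s_{j+1}]$ meets $[n,n+M_n]$. The intervals $[s_{j-1},s_j]$ with $j\in J_n$ lie in $[n-2,n+M_n]$.

A *label of level $n$* is a list of integers $v=(n,k,(\xi_j)_{j\in J_n})$. Define its position, cost and mass by

$$a_v=ke^{-n}+\sum_{j\in J_n}\xi_jg_j,\qquad c_v=|k|e^{-n}+\sum_{j\in J_n}|\xi_j|\log\frac1{w_j},\qquad\pi_v=e^{-n-h(n)-c_v}.$$

By (9) and regularity,

$$\sum_{j\in J_n}\log\frac{1+w_j}{1-w_j}\le(1+\varepsilon)(M_n+2)\frac{\psi(n)}{\log(n-2)}\le(1+6\varepsilon)\psi(n).$$

Also $\sum_k\exp(-|k|e^{-n})\le3e^n$. The labels of level $n$ therefore have total mass at most $3n^{-1}e^{-\varepsilon\psi(n)}$. This is summable, because $\psi(n)/\log\log n\to\infty$.

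Let $p_0(a)$ be the largest mass of a label with position $a$, and let $p$ be $p_0$ normalized to have sum 1. Normalizing does not change the modes, and changes $\ell_\sigma$ by a constant.

For $|x|\le2$ and $s\ge n_0$, take $n=\lfloor s\rfloor$, all $\xi_j=0$, and $ke^{-n}$ nearest to $x$. This label shows that

$$\min_a\Big[-\log p_0(a)+\frac{(x-a)^2}{2\sigma^2}\Big]\le s+h(s)+4.\tag{10}$$

Since $7\varepsilon<\delta$ and $\psi\to\infty$, (i) follows.

For (ii), let $|\theta|\le1$, $s\ge n_0$ and $|x-\theta|\le\sigma\log s$. Suppose that a mode $a$ at $(x,\sigma)$ has $|x-a|=z\sigma$ with $z>K(s)$. Choose a label $v$, of level $n$ say, with $a_v=a$ and $\pi_v=p_0(a)$.

We cannot have $s\le n$. In that case $u=e^{-n}/\sigma\le1$, and changing $k$ by one, towards $x$, multiplies the mass by at least $\exp(-e^{-n})\ge e^{-u}$. As $zu-\frac12u^2-u>0$, (1) would show that $a$ is not a mode.

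Nor can we have $n\le s\le n+M_n$. In that case $s\in[s_j,s_{j+1}]$ for some $j\in J_n$. Changing $\xi_j$ by one shows that $p(a\pm g_j)\ge w_jp(a)$, and this contradicts (2).

Thus $t=s-n>M_n$. The ratio $h(s)/\log s$ is nonincreasing and at most 2, so $h(s)-h(n)\le2\log(s/n)\le2t/n$. By (10),

$$c_v+\tfrac12z^2\le t+2t/n+4\le(1+\varepsilon)t .$$

Since $\log s\le\log n+t/n\le2t$, it follows that

$$|\theta-a_v|\le\sigma(z+\log s)\le3t\,e^{-n-t}.\tag{11}$$

Now $3t\le e^{\varepsilon t/2}$ and $\varepsilon c_v\le\frac32\varepsilon t$. Hence $\theta$ lies in the closed interval $I_v$ with centre $a_v$ and radius

$$\exp\big[-n-\varepsilon c_v-(1-2\varepsilon)M_n\big].$$

This interval depends only on $v$.

By the second part of (9), the sum of $e^{-\varepsilon c_v}$ over labels of level $n$ is at most $(3e^n/\varepsilon)\,e^{\varepsilon(M_n+2)}$. The intervals $I_v$ of level $n$ therefore have total length

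$$O\big(e^{-(1-3\varepsilon)M_n}\big)=O\big(n^{-(1-3\varepsilon)(1+4\varepsilon)}\big).$$

This is summable, since $\varepsilon<1/12$. So almost every $\theta$ is not an atom and lies in only finitely many $I_v$. For each of these finitely many labels the left side of (11) is positive, so (11) bounds $t$, and hence $s$. This proves (ii). □

With $K$ constant, Theorems 4 and 5 give $1+(1-\delta)\lambda(K)\le c(K)\le1+(1+\delta)\lambda(K)$ for all large $K$. This is the formula announced in the Introduction. The constant $\sqrt e$ is the minimum of $e^{\rho^2/2}/\rho$, which measures the probability a neighbour needs per unit of $s$ that it serves.

## 5. Penalized likelihood estimation at almost every true value.

We now pass from $D_\sigma$ to the error of estimation. For $\varepsilon>0$, let $R^*(\varepsilon)$ be the infimum of the numbers $R$ for which some discrete prior has, at almost every $\theta\in[-1,1]$,

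$$\ell_\sigma(\theta)\le s+(1+\varepsilon)\log s\ \text{ for all small }\sigma,\qquad\limsup_{\sigma\to0}R_\sigma(\theta)\le R .$$

**THEOREM 6.** (a) *For every discrete prior, at almost every $\theta\in[-1,1]$ for which $\ell_\sigma(\theta)\le s+(1+o(1))\log s$,*

$$\limsup_{\sigma\to0}\mathbb P_\theta\{|\hat\theta_\sigma(X_\sigma)-\theta|>H\sigma\}=1\qquad\text{for every }H .$$

(b) *Let $0<\beta<1$. For every discrete prior, at almost every $\theta\in[-1,1]$ for which $\ell_\sigma(\theta)\le s+\log s+(\log s)^\beta$ for all small $\sigma$,*

$$\limsup_{\sigma\to0}\frac{R_\sigma(\theta)}{\log\log s}\ge2(1-\beta).$$

*Some discrete prior meets this bound on $\ell_\sigma$ throughout $[-1,1]$ and gives equality almost everywhere there.*

(c) *$R^*(\varepsilon)$ is finite for every $\varepsilon>0$, and $R^*(\varepsilon)\sim2\log(1/\varepsilon)$ as $\varepsilon\to0$.*

**PROOF.** We first obtain two comparisons that hold for every discrete prior.

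From the definitions,

$$D_\sigma(\theta+\sigma Z)^2\le2\ell_\sigma(\theta+\sigma Z)\le4\ell_\sigma(\theta)+2Z^2 .$$

If $\ell_\sigma(\theta)=O(s)$ and $Z\sim N(0,1)$, the expectation of the right side over $|Z|>\log s$ tends to 0. By Minkowski's inequality, in that case,

$$R_\sigma(\theta)^{1/2}\le\sup_{|x-\theta|\le\sigma\log s}D_\sigma(x)+1+o(1).\tag{12}$$

In the other direction, fix a function $H(s)\ge0$ and numbers $M,\sigma_0>0$. Let $G$ be the set of $\theta$ for which

$$\mathbb P_\theta\{|\hat\theta_\sigma(X_\sigma)-\theta|>H(s)\sigma\}<\Phi(M)\tag{13}$$

for all $\sigma\le\sigma_0$. For $\theta\in G$ and $\sigma\le\sigma_0$, monotonicity of $\hat\theta_\sigma$ forces

$$\hat\theta_\sigma(\theta+M\sigma)\ge\theta-H(s)\sigma,\qquad\hat\theta_\sigma(\theta-M\sigma)\le\theta+H(s)\sigma .$$

Almost every $x\in G$ is a point of outer density of $G$. For such an $x$ and all small $\sigma$, the set $G$ has points on both sides of $x$ at distances between $M\sigma$ and $(M+1)\sigma$. Applying the last display at those points, and using monotonicity again, gives $D_\sigma(x)\le H(s)+M+1$. Let $\sigma_0\to0$ through a sequence. We conclude that at almost every $\theta$ for which (13) holds for all small $\sigma$,

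$$D_\sigma(\theta)\le H(s)+M+1\qquad\text{for all small }\sigma.\tag{14}$$

Given $\eta>0$, choose $M=M(\eta)$ with $\Phi(M)>(1+\eta)^{-2}$. For a positive function $A$, Chebyshev's inequality shows that $R_\sigma(\theta)\le A(s)$ implies (13) with $H=(1+\eta)\sqrt A$. So at almost every $\theta$ for which $R_\sigma(\theta)\le A(s)$ for all small $\sigma$,

$$D_\sigma(\theta)\le(1+\eta)\sqrt{A(s)}+M(\eta)+1\qquad\text{for all small }\sigma.\tag{15}$$

We now use Theorems 4 and 5 with $\delta=\frac12$.

If the conclusion of (a) fails at $\theta$, then (13) holds eventually for some integers $H$ and $M$. Outside a null set, (14) then bounds $D_\sigma(\theta)$ eventually by an integer $K\ge K_0$. By Theorem 4 for that constant $K$, such points with $\ell_\sigma(\theta)\le s+(1+o(1))\log s$ form a null set.

For the lower bound in (b), define $K(s)$ by $\psi(s)=2(\log s)^\beta$. If the upper limit is less than $2(1-\beta)$, then eventually $R_\sigma(\theta)\le C\log\log s$ for some positive rational $C<2(1-\beta)$. Outside a null set, (15) with small $\eta$ gives $D_\sigma(\theta)\le K(s)$ eventually, and Theorem 4 applies. For attainment, use Theorem 5 with $\psi(s)=\frac12(\log s)^\beta$, followed by (12).

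In (c) it suffices to consider small $\varepsilon$, since $R^*$ is nonincreasing. Define large constants $K_1,K_2$ by $\lambda(K_1)=\varepsilon/2$ and $\lambda(K_2)=2\varepsilon$. Theorem 5 and (12) give $R^*(\varepsilon)\le(K_1+1)^2$. Theorem 4 and (15) give

$$(1+\eta)\sqrt{R^*(\varepsilon)}+M(\eta)+1\ge K_2\qquad\text{for every }\eta>0 .$$

Both $K_1^2$ and $K_2^2$ are asymptotic to $2\log(1/\varepsilon)$, and (c) follows. □

The binary fraction priors do not attain these rates. The next theorem covers both of the proper choices of $q$ in Hartigan (1996), namely $q(n)=1/(n(n+1))$ and the universal prior on the integers of Rissanen (1983).

**THEOREM 7.** *For a binary fraction prior with $q(n+1)/q(n)\to1$, at almost every $\theta\in[-1,1]$,*

$$\limsup_{\sigma\to0}\frac{R_\sigma(\theta)}{\log\log(1/\sigma)}=2,$$

*and $\hat\theta_\sigma(X_\sigma)-\theta$ is not $O_p(\sigma)$.*

**PROOF.** Say that $k/2^n$, with $k$ odd, has level $n$, and let $L_n=n\log2-\log q(n)$. Fix $0<\varepsilon<1/10$. Since $L_{n+1}-L_n\to\log2$, we have $L_n=O(n)$ and, for large $n$ and all $m>n$,

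$$(1-\varepsilon)(m-n)\log2\le L_m-L_n\le(1+\varepsilon)(m-n)\log2.\tag{16}$$

By symmetry take $0<\theta<1$. Let $d_n$ be the distance from $\theta$ to the nearest atom of level $n$. Almost every $\theta$ is not an atom and satisfies

$$d_n\ge2^{-n}n^{-1-\varepsilon}\ \text{ for all large }n,\qquad d_n\le2^{-n}n^{-1+\varepsilon}\ \text{ infinitely often}.\tag{17}$$

The first statement follows from the Borel–Cantelli lemma. For the second, consider the event that the $n$th binary digit of $\theta$ is a 1 followed by $\lceil(1-\varepsilon)\log_2n\rceil$ zeros. It has measure at least $n^{\varepsilon-1}/4$. Along $n=\lceil i^{1+\varepsilon}\rceil$, for large $i$, these events involve disjoint blocks of digits, and their measures have infinite sum. So infinitely many occur almost surely.

For the upper bound, let $|x-\theta|\le\sigma\log s$ and $2^{-m}\le\sigma<2^{1-m}$. For small $\sigma$ an atom of level $m$ lies within $\sigma$ of $x$, so $\ell_\sigma(x)\le L_m+\frac12=O(s)$. Let the mode have level $n$ and distance $z\sigma$ from $x$. Then $z=O(\sqrt s)$, so the mode tends to $\theta$ and $n\to\infty$, uniformly in $x$.

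If $n\ge m$, then $z\le1$. Otherwise put $t=(m-n)\log2$. By (16), $z^2\le2(1+\varepsilon)t+1$. By (17), $2^{-n}n^{-1-\varepsilon}\le2^{1-m}(z+\log s)$, and so

$$e^t\le2m^{1+\varepsilon}\big(\sqrt{3t+1}+\log s\big).$$

As $m=O(s)$, this gives $t\le(1+2\varepsilon)\log s$ for large $s$. By (12), $\limsup R_\sigma(\theta)/\log s\le2(1+\varepsilon)(1+2\varepsilon)$.

For the lower bound, take a large $n$ satisfying both inequalities in (17), and let $a$ be the nearest atom of level $n$. Put $z=\sqrt{2(1-4\varepsilon)\log n}$ and $\sigma=d_n/z$, so that $\log s\sim\log n$. If $|x-\theta|\le\sigma\sqrt z$, then

$$|x-a|\le2d_n,\qquad(x-a)^2/(2\sigma^2)\le(1-3\varepsilon)\log n .$$

Every other atom $b$ falls into one of three cases.

- If $|b-a|\ge2^{-n}$, then $(x-b)^2/(2\sigma^2)\ge n^{2-2\varepsilon}>L_n+\log n$.
- If $4d_n<|b-a|<2^{-n}$, then $b$ has a higher level than $a$ and is farther from $x$.
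- If $|b-a|\le4d_n$, then the level $m$ of $b$ has $2^{-m}\le4d_n$, so $L_m-L_n\ge(1-2\varepsilon)\log n$ by (16).

In each case $b$ has smaller posterior probability than $a$. Along this sequence of $\sigma$, therefore, $|\hat\theta_\sigma(X_\sigma)-\theta|=z\sigma$ with probability tending to 1. The error is not $O_p(\sigma)$, and $\limsup R_\sigma(\theta)/\log s\ge2(1-4\varepsilon)$. Now let $\varepsilon\to0$ through a sequence. □

Thus the binary fraction priors reach, at almost every true value, the mean squared error that the prior of Theorem 2 guarantees in the worst case.

## 6. The complexity prior.

Let $\kappa(a)$ be the prefix Kolmogorov complexity, in bits, of the rational number $a$, for a fixed optimal prefix machine. The *complexity prior* has $p(a)\propto2^{-\kappa(a)}$. Up to a constant, its description lengths are as short as those of any computable prior on the rationals. Vovk (1995) finds easily computed estimates that conform to the minimum description length principle under such a code. Our concern is the exact minimizer.

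We use three standard facts [Li and Vitányi (2008), Chapter 3].

1. For integers $i$, $\kappa(i)\le\log_2(|i|+2)+2\log_2\log_2(|i|+2)+O(1)$.
2. For integers $k$ and $m\ge1$ with $|k2^{-m}|\le3$, $\kappa(k2^{-m})\le m+\kappa(m)+O(1)$.
3. For a computable rational-valued function $f$, $\kappa(f(a,\kappa(a),i,j))\le\kappa(a)+\kappa(i)+\kappa(j)+O(1)$.

The last holds because a shortest program for $a$ determines its own length.

**THEOREM 8.** *For the complexity prior, at almost every $\theta\in[-1,1]$,*

$$\limsup_{\sigma\to0}\frac{R_\sigma(\theta)}{\log\log\log(1/\sigma)}=2,$$

*and $\hat\theta_\sigma(X_\sigma)-\theta$ is not $O_p(\sigma)$.*

**PROOF.** Let $m=\lceil s/\log2\rceil$. Rounding $x$ to a multiple of $2^{-m}$ and using the first two facts gives, uniformly for $|x|\le2$,

$$\ell_\sigma(x)\le s+\log s+2\log\log s+O(1).\tag{18}$$

Theorem 6(a) gives the last assertion. Theorem 6(b), with $\beta\to0$ through a sequence, shows that the upper limit is at least 2.

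For the reverse inequality, note that $\sum p(a)=1$. By the Borel–Cantelli lemma, for almost every $\theta$ there is a $C>0$ with $|\theta-a|\ge Cp(a)$ for all rational $a$. Fix such a $\theta$, let $|x-\theta|\le\sigma\log s$, and let $a$ be a mode, with $|x-a|=z\sigma$.

By (18), $-\log p(a)\le s+2\log s$ for large $s$, and $z=O(\sqrt s)$. On the other hand $Cp(a)\le\sigma(z+\log s)$, so $-\log p(a)\ge s-\log s$ for large $s$. The integer $j=m-\kappa(a)$ is therefore $O(\log s)$.

There is an integer $i$ with $|i|\le2z+1$ for which $b=a+i\,2^{-\kappa(a)-j}$ lies within $\sigma$ of $x$. Since $a$ is a mode, the first and third facts give

$$\tfrac12z^2\le[\kappa(b)-\kappa(a)]\log2+\tfrac12\le(1+o(1))\log\log s+O(\log(z+2)).$$

Hence $z^2\le(2+o(1))\log\log s$, uniformly in these $x$, and (12) completes the proof. □
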